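# Two Mixed Cadzow Iterations Asymptotically Attain the Cramér–Rao Bound for Sums of Sinusoids

Claude

*Autonomous unpublished manuscript*

**Abstract:** In weighted Cadzow iterations, accuracy of signal estimation is usually gained at the price of slow convergence. Zvonarev and Golyandina suggested reducing this cost by mixing iterations with two different pairs of weights. We prove that, for long series, one iteration with each pair can give the optimal accuracy. The signal is a sum of undamped sinusoids with fixed parameters and known rank. The noise is stationary and Gaussian, with a fixed positive continuous spectral density. We construct positive diagonal weights, depending only on the series length, for which the ratio of the mean squared error after two iterations to the Cramér–Rao bound tends to one. The result concerns the nonlinear algorithm itself; no rate of convergence is obtained. For linearized iterations with diagonal weights, we show that one iteration is insufficient, as is any fixed number of unmixed iterations. In the same setting, no fixed number of mixed iterations can handle an interval of damping factors.

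## 1. Introduction

**Problem.** Let $\mathsf X=\mathsf S+\xi\in\mathbb R^N$, where $\mathsf S=(s_0,\dots,s_{N-1})^\top$ is a signal of known rank $r$ and $\xi$ is noise. For $L+K=N+1$, let $\mathcal T\mathsf X=(x_{i+j})$ be the $L\times K$ trajectory matrix. Positive-definite matrix weights $\mathbf L,\mathbf R$ define the norm $\|\mathbf Y\|^2_{\mathbf L,\mathbf R}=\operatorname{tr}(\mathbf{LYRY}^\top)$. One Cadzow iteration [2] is the map
$$\mathcal C_{\mathbf L,\mathbf R}=\mathcal T^{-1}\Pi_{\mathcal H}\Pi_{\mathcal M_r}\mathcal T,$$
where $\Pi_{\mathcal M_r}$ and $\Pi_{\mathcal H}$ project, in this norm, on the matrices of rank at most $r$ and on the Hankel matrices.

Near $\mathsf S$, the series of rank $r$ form a manifold with a $2r$-dimensional tangent subspace $\mathcal Z$ [3]. Let the columns of $\mathbf Z$ be a basis of $\mathcal Z$. For Gaussian noise with covariance matrix $\Sigma$, the Cramér–Rao bound on $\mathbb E\|\widehat{\mathsf S}-\mathsf S\|^2$ in this model is
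$$\mathrm{CRB}=\operatorname{tr}\big[\mathbf Z(\mathbf Z^\top\Sigma^{-1}\mathbf Z)^{-1}\mathbf Z^\top\big].$$
It equals $2r\sigma^2$ if $\Sigma=\sigma^2\mathbf I$. How many Cadzow iterations are needed to reach it, if the weights must be chosen before seeing the data?

**Known solutions.** With fixed weights, the linearized iterations converge to the projection on $\mathcal Z$ whose weight matrix is the convolution $\mathbf L*\mathbf R$ ([1], Theorem 5). Earlier work therefore looked for weights with $\mathbf L*\mathbf R\approx\Sigma^{-1}$ [4,5,6]. For white noise, equality requires degenerate weights, and nearly degenerate weights converge slowly ([5]; [1], Section 4.4). Gauss–Newton methods [3] and the gradient variant in [9] avoid the problem of weights by using other types of iteration.

The closest work is that of Zvonarev and Golyandina [1]. They perform $T_1$ iterations with accurate weights and then $T_2$ iterations with fast ones. For the linearized algorithm, they prove that the projection in the first norm is recovered as $T_1\to\infty$. The gain for small $T_1$ is shown numerically.

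For a single unweighted iteration and a constant signal, the first-order error was found by Golyandina and Vlassieva; see ([7], Section 3). At a fixed noise level, the first-order term need not be the main term as $N\to\infty$ [7,8], so the linearization requires its own proof.

**Proposed approach.** We take $T_1=T_2=1$:
$$\mathsf X_2=\mathcal C_{\mathbf L_2,\mathbf R_2}\,\mathcal C_{\mathbf L_1,\mathbf R_1}\mathsf X.\tag{1}$$
Instead of fitting each norm to $\Sigma^{-1}$, we design the composition.

Diagonal weights act twice in an iteration. The fitted subspaces are determined by the rows and columns of substantial weight. The projection $\Pi_{\mathcal H}$ depends only on ratios of weights within an antidiagonal. Hence rows and columns of negligible weight control the output on those antidiagonals that miss the heavy entries. The first iteration uses this freedom to store prescribed linear statistics at a sparse set of time points. The second reads these points and assembles the least-squares estimate from them.

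**Main results.** Theorem 2 states that (1), with diagonal weights depending only on $N$, asymptotically attains the Cramér–Rao bound. The same weights serve all ranks, all fixed sums of undamped sinusoids, and all stationary Gaussian noises with positive continuous spectral density. Theorem 3 gives the converse statements for linearized iterations with diagonal weights.

**Paper's structure.** Section 2 reduces the problem to one about integral kernels, which is solved in Section 3. Section 4 proves the main theorem, and Section 5 proves the converse statements. Sections 6 and 7 discuss and summarize the results.

## 2. Linearized Cadzow Iterations for Long Series

### 2.1. Assumptions and Notation

We use the following assumptions, in which the signal parameters and the noise distribution may depend on $N$.

**(A)** The signal is real and $s_n=\sum_{k=1}^r c_ke^{\mathrm i\omega_kn}$, with $r$ fixed and $\omega_k$ real. The $|c_k|$ are bounded above and away from zero, and $N\operatorname{dist}(\omega_k-\omega_l,2\pi\mathbb Z)\to\infty$ for $k\ne l$.

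**(B)** For a fixed $\kappa$ and all $v\in\mathbb R^N$, we have $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\kappa^2\|v\|^2/2}$.

Under (A), the complexification of $\mathcal Z$ is spanned by the series $e^{\mathrm i\omega_kn}$ and $ne^{\mathrm i\omega_kn}$. Let $\Pi$ be the Euclidean projector on $\mathcal Z$. An unmarked norm is the Euclidean, spectral or $L^2$ norm. Put $t_n=2n/N$.

Let $\mathbf A$ be the $\mathbf L$-orthogonal projector on the column space of $\mathcal T\mathsf S$, and $\mathbf B$ the $\mathbf R$-orthogonal projector on its row space. As in [1], the linearized iteration is
$$\mathbf P=\mathcal T^{-1}\Pi_{\mathcal H}\Pi_{\mathcal N}\mathcal T,\qquad \Pi_{\mathcal N}\mathbf E=\mathbf{AE}+\mathbf{EB}^\top-\mathbf{AEB}^\top .$$
It fixes $\mathcal Z$ pointwise.

Suppose the weights are diagonal, and normalize their diagonals to probability vectors $(\mu_i)$ and $(\nu_j)$. Let $I,I'\sim(\mu_i)$ and $J,J'\sim(\nu_j)$ be independent. For a constant signal, the formula becomes
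$$(\mathbf Pf)_n=\mathbb E\big[f_{I+J'}+f_{I'+J}-f_{I'+J'}\mid I+J=n\big].\tag{2}$$

### 2.2. The Limit Kernel

**Definition 1.** A *profile* is a continuous, strictly positive probability density on $[0,1]$, extended by zero. A pair of profiles $(\mu,\nu)$ generates the weights $\mathbf L=\operatorname{diag}(\mu(t_i))_{i=0}^{L-1}$ and $\mathbf R=\operatorname{diag}(\nu(t_j))_{j=0}^{K-1}$, with $L=\lceil N/2\rceil$.

The continuous analogue of (2) has the kernel $p_t(s)$, $t,s\in[0,2]$, given by
$$F_{x,y}(s)=\nu(s-x)+\mu(s-y)-(\mu*\nu)(s),\qquad p_t=\frac{\int F_{t-y,y}\,\mu(t-y)\nu(y)\,dy}{(\mu*\nu)(t)}.\tag{3}$$
This kernel is bounded, and it is jointly continuous for $0<t<2$. With $p_0=F_{0,0}$ and $p_2=F_{1,1}$, the map $t\mapsto p_t\in L^2[0,2]$ is continuous on $[0,2]$, and $\|p_t\|\le2\|\mu\|+\|\nu\|$.

For two pairs of profiles, the composition has the kernel
$$\bar p_t=\int_0^2p^{(2)}_t(\tau)\,p^{(1)}_\tau\,d\tau=\mathbb E\big[p^{(1)}_{x+y'}+p^{(1)}_{x'+y}-p^{(1)}_{x'+y'}\mid x+y=t\big],\tag{4}$$
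where $x,x'\sim\mu_2$ and $y,y'\sim\nu_2$ are independent. The orthogonal projector on the affine functions in $L^2[0,2]$ has the kernel
$$\ell_t(s)=\tfrac12+\tfrac32(t-1)(s-1).$$

**Proposition 1.** *Fix two pairs of profiles and assume (A). The entries of $\mathbf P_1$ and $\mathbf P_2$ are uniformly $O(1/N)$, and*
$$\|\mathbf P_2\mathbf P_1-\Pi\|_F^2\to r\int_0^2\|\bar p_t-\ell_t\|^2\,dt .$$

**Proof.** For $k\neq l$,
$$\frac1N\sum_n\psi(t_n)e^{\mathrm i(\omega_k-\omega_l)n}\to0,\tag{5}$$
uniformly over intervals of summation and over bounded equicontinuous families of functions $\psi$. To see this, approximate $\psi$ by step functions and sum the geometric progressions.

By (5), the Gram matrix of the vectors $(e^{\mathrm i\omega_ki})_i$ with respect to $(\mu_i)$ tends to the identity. Thus $\mathbf A_{ii'}=\mu_{i'}\big(\sum_ke^{\mathrm i\omega_k(i-i')}+o(1)\big)$, and similarly for $\mathbf B$. If $\mathbf E$ is the trajectory matrix of the $m$-th unit vector, then uniformly in $i,j,m$,
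$$(\Pi_{\mathcal N}\mathbf E)_{ij}=\sum_ke^{\mathrm i\omega_k(i+j-m)}\Big(\nu_{m-i}+\mu_{m-j}-\sum_{i'+j'=m}\mu_{i'}\nu_{j'}\Big)+o(1/N).$$
Here (5) removes the terms of $\mathbf{AEB}^\top$ containing two different frequencies. The projection $\Pi_{\mathcal H}$ takes convex combinations along antidiagonals, so the entries of $\mathbf P$ are $O(1/N)$.

For a kernel $g$, write $[g]=\big(\tfrac2Ng_{t_n}(t_m)\big)_{n,m}$, and let $\mathbf D_k=\operatorname{diag}(e^{\mathrm i\omega_kn})_n$. The Riemann sums for (3) converge uniformly when $t$ lies in a compact subset of $(0,2)$. Together with the entry bound, this gives the first of the relations
$$\mathbf P=\sum_k\mathbf D_k[p]\mathbf D_k^*+o(1),\qquad \Pi=\sum_k\mathbf D_k[\ell]\mathbf D_k^*+o(1),$$
which hold in the Frobenius norm. The second follows from (5), applied to the basis of $\mathcal Z$.

For polynomial kernels, these matrices are finite sums of outer products of the vectors $\sqrt{2/N}\,(t_n^je^{\mathrm i\omega_kn})_n$. Inner products of such vectors tend to the corresponding $L^2$ products for equal frequencies, and to zero for different ones. This gives the stated limit for polynomial kernels. The general case follows by approximation in $L^2$, since $\|[g]\|_F\to\|g\|$ for every Riemann integrable kernel. □

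### 2.3. The Error of Linearization

Fix a pair of profiles. For a perturbation $\zeta\in\mathbb R^N$, put
$$\mathbf S=\mathbf L^{1/2}(\mathcal T\mathsf S)\mathbf R^{1/2},\qquad \mathbf E=\mathbf L^{1/2}(\mathcal T\zeta)\mathbf R^{1/2}.$$
The entries of $\mathbf S$ are bounded, and its $r$ nonzero singular values have order $N$ by (5). Consequently, the matrices $\mathbf U,\mathbf V$ of the corresponding singular vectors have rows of norm $O(N^{-1/2})$.

**Lemma 1.** *Assume (A) and put $b=\log^2N$. Suppose that $\|\mathbf E\|\le b\sqrt N$ and that all rows of $\mathbf{EV}$ and $\mathbf E^\top\mathbf U$ have norm at most $b$. Then*
$$\|\mathcal C_{\mathbf L,\mathbf R}(\mathsf S+\zeta)-\mathsf S-\mathbf P\zeta\|=O(b^3N^{-1/4}).$$

**Proof.** We use two inequalities of Wedin [10,11]. First, if $\|\mathbf E\|\le\sigma_r(\mathbf S)/4$, the projectors on the leading $r$-dimensional singular subspaces change by $O(\|\mathbf E\|/\sigma_r(\mathbf S))$. Second, pseudoinverses of matrices of equal rank satisfy $\|\mathbf M_1^+-\mathbf M_2^+\|\le2\|\mathbf M_1^+\|\|\mathbf M_2^+\|\|\mathbf M_1-\mathbf M_2\|$.

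Let $\mathbf Y=\mathbf S+\mathbf E$ and let $\mathbf Y_r$ be its truncated SVD. Put $\mathbf Q_U=\mathbf I-\mathbf{UU}^\top$ and $\mathbf Q_V=\mathbf I-\mathbf{VV}^\top$, and mark the same projectors for $\mathbf Y_r$ with hats. The matrix remainder is
$$\Delta=\mathbf Y_r-\mathbf Y+\mathbf Q_U\mathbf E\mathbf Q_V=\mathbf Q_U\mathbf E\mathbf Q_V-\widehat{\mathbf Q}_U\mathbf E\widehat{\mathbf Q}_V-\widehat{\mathbf Q}_U\mathbf S\widehat{\mathbf Q}_V .$$
The first inequality gives $\|\Delta\|=O(b^2)$. Since $\operatorname{rank}\Delta\le4r$, also $\|\Delta\|_F=O(b^2)$.

The identity $\mathbf Y_r=\mathbf Y\mathbf Y_r^+\mathbf Y$ gives another expression:
$$\Delta=\mathbf Y(\mathbf Y_r^+-\mathbf S^+)\mathbf Y+\mathbf E\mathbf S^+\mathbf E+\mathbf{UU}^\top\mathbf E\mathbf{VV}^\top.$$
The rows and columns of $\mathbf Y$ have norm $O(b\sqrt N)$. Since $\|\mathbf Y_r-\mathbf S\|\le2\|\mathbf E\|$, the second inequality gives $\|\mathbf Y_r^+-\mathbf S^+\|=O(bN^{-3/2})$. The entries of the three terms are therefore $O(b^3N^{-1/2})$, $O(b^2/N)$ and $O(bN^{-1/2})$.

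Now undo the scaling and average along antidiagonals. All weights are bounded above and away from zero. At most $2\sqrt N$ antidiagonals have length at most $\sqrt N$; by the entry bound, they contribute $O(b^6N^{-1/2})$ to the squared norm of the series. The others contribute $O(\|\Delta\|_F^2/\sqrt N)$, by the Cauchy–Schwarz inequality. □

**Proposition 2.** *For fixed profiles, (A) and (B) imply $\mathbb E\|\mathsf X_2-\mathsf S-\mathbf P_2\mathbf P_1\xi\|^2\to0$.*

**Proof.** Take $\zeta=\xi$ in the first iteration. Consider the discrete Fourier coefficients of $\xi$ and the entries of $\mathbf{EV}$, $\mathbf E^\top\mathbf U$ and $\mathbf P_1\xi$. These are $O(N)$ linear forms $\langle v,\xi\rangle$. By (B), all of them satisfy $|\langle v,\xi\rangle|\le\|v\|\log N$ outside an event of probability $O(Ne^{-c\log^2N})$.

The matrix $\mathcal T\xi$ is a submatrix of $(\xi_{(i+j)\bmod N})_{i,j<N}$, whose norm is the largest modulus of an unnormalized Fourier coefficient. Hence Lemma 1 applies to the first iteration outside the exceptional event. There we also have $\|\mathbf P_1\xi\|=O(\log N)$, so the error $\zeta_1$ after this iteration has norm $O(\log N)$.

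Every row and column of $\mathcal T\zeta_1$ has norm at most $\|\zeta_1\|$, so Lemma 1 also applies to the second iteration. Since $\|\mathbf P_2\|=O(1)$, the total remainder is $O(N^{-1/4}\log^6N)$.

Neither projection increases the weighted matrix norm, so $\|\mathsf X_2\|\le CN\|\mathsf X\|$ always. The moments of $\|\xi\|$ grow polynomially in $N$. Thus the exceptional event contributes $o(1)$. □

## 3. Construction of the Weights

We now construct profiles for which $\bar p$ is close to $\ell$.

### 3.1. Redistribution of Mass along Antidiagonals

The first iteration will be a perturbation of the degenerate weights of [4,5], in which only the first and last columns count. They correspond to uniform $\mu$ and $\nu=(\delta_0+\delta_1)/2$.

Let $\pi$ be a probability measure on $[0,1]^2$ whose $x$-marginal has a density $\rho\in L^2$, extended by zero. For the degenerate weights, the average of $F_{x,y}$ over $\pi$ is
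$$\Phi(\pi)(s)=\tfrac12\big(\rho(s)+\rho(s-1)\big)+\int\mathbf 1_{[y,y+1]}(s)\,d\pi(x,y)-\tfrac12 .\tag{6}$$
The next lemma expresses the least-squares kernel through such averages.

**Lemma 2.** *There are probability measures $\pi_a$, depending measurably on $a\in[0,1]$, and $\pi_*$, all on $[0,1]^2$ and with $x$-densities at most 2, such that:*

1. *under $\pi_a$, the sum $x+y$ is uniform on $[a,a+1]$;*
2. *under $\pi_*$, the sum $x+y$ has the density $\min(\tau,2-\tau)$ on $[0,2]$;*
3. *$\Phi(\pi_a)+\Phi(\pi_{a'})-\Phi(\pi_*)=\ell_{a+a'}$ for all $a,a'\in[0,1]$.*

**Proof.** *Step 1: a transport plan on $[0,1]$.* Let $(z_1,\dots,z_4)$ be uniform on the simplex $z_i\ge0$, $\sum z_i=\frac12$. On $[0,\frac12]$, each $z_i$ has the density $6(1-2z)^2$, and $z_3+z_4$ has the density $24z(1-2z)$. Let the plan $\Gamma$ consist of three groups of moves to the right:

- $z_1\to\frac12-z_2$, with total mass $\frac1{16}$;
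- $z_3\to1-z_4$, with total mass $\frac1{16}$;
- $x\to x+\frac12$, with the density $\frac32x(1-x)$ on $[0,\frac12]$ and total mass $\frac18$.

Mass leaves only $[0,\frac12]$, with the density
$$o(x)=\tfrac34(1-2x)^2+\tfrac32x(1-x)=\tfrac34-\tfrac32x(1-x)\le\min(\tfrac34,1-x).$$
It arrives with the density $\frac32x^2$ on $[0,\frac12]$ and $\frac32(x-\frac12)$ on $[\frac12,1]$. The net change of density is therefore $\frac32(x-\frac12)$ on all of $[0,1]$.

Put $\eta(dz)=\frac32z(1-2z)\mathbf 1_{(0,1/2)}(z)\,dz+\frac1{16}\delta_{1/2}(dz)$. Let $D$ be the sum of $\eta$ and its image under $z\mapsto1-z$. The moves have lengths $z_3+z_4$, $1-z_3-z_4$ and $\frac12$, so their lengths are distributed according to the symmetric measure $D$.

*Step 2: the measures $\pi_a$.* In the square, a move to the right by $z$ will carry mass from $(x,1)$ to $(x+z,1-z)$. A move to the left by $z$ will carry it from $(x,0)$ to $(x-z,z)$. Both preserve $x+y$.

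Let $a\ge\frac12$ and $u=2a-1$. Start with unit density on the segments $\{(x,1):x<a\}$ and $\{(x,0):x>a\}$. This measure has property 1. Apply the plan $u\Gamma$. In addition, make the pairs of opposite moves $x\to x-z$ and $x-z\to x$, each with the intensity
$$z^{-1}\,\eta(dz)\,dx,\qquad a<x<a+(1-u)z .$$
Here $x\le1$ and $0\le x-z<a$, so the moves start on the correct segments.

We check that enough mass is available. On $(a,1]$, the density removed is at most $\int z^{-1}d\eta=\frac12$. A point $x<a$ takes part in the pairs only for $uz\le a-x\le z\le\frac12$. This restricts $z$ to an interval of length at most $(1-u)/2$. The density removed at $x$ is therefore at most
$$\tfrac34u+\tfrac32\cdot\tfrac{1-u}2+\tfrac18=\tfrac78 .$$

The result is a probability measure $\pi_a$ with the $x$-density $1+\frac32u(x-\frac12)$. The restriction of its $y$-marginal to $(0,1)$ is $uD+(1-u)D=D$. For $a<\frac12$, let $\pi_a$ be the image of $\pi_{1-a}$ under $(x,y)\mapsto(1-x,1-y)$. The same conclusions hold, with $u=2a-1$.

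*Step 3: the measure $\pi_*$.* Start with the density $1-x$ on the side $y=1$ and the density $x$ on the side $y=0$. This measure has property 2. Apply $\Gamma$ to the first side and the mirror image of $\Gamma$ to the second, which is possible because $o(x)\le1-x$. The resulting $\pi_*$ has uniform $x$-marginal, and the restriction of its $y$-marginal to $(0,1)$ is $2D$.

*Step 4: property 3.* A probability measure on $[0,1]$ is determined by its mean and its restriction to $(0,1)$. The mean of $y$ is $(1+\frac u2)-(\frac12+\frac u8)=\frac12+\frac{3u}8$ under $\pi_a$, and $\frac12$ under $\pi_*$. If $Y$ denotes the $y$-marginal of $\pi_{1/2}$, the $y$-marginals of $\pi_a$ and $\pi_*$ are thus
$$Y+\tfrac{3u}8(\delta_1-\delta_0)\qquad\text{and}\qquad 2Y-\tfrac12(\delta_0+\delta_1).$$
Put $g=\int\mathbf 1_{[y,y+1]}\,dY-\frac12$. Substitution in (6) gives $\Phi(\pi_a)=\ell_{a+1/2}+g$ and $\Phi(\pi_*)=\ell_1+2g$. Property 3 follows because $\ell_t$ is affine in $t$. □

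Next we smooth these measures along antidiagonals. Let $J_\tau=[0,1]\cap[\tau-1,\tau]$, so that $|J_\tau|=\min(\tau,2-\tau)$. Given $(x,y)\sim\pi$ and $\tau=x+y$, draw $x'$ uniformly from $J_\tau\cap[x-\theta,x+\theta]$. Denote the law of $(x',\tau-x')$ by $\pi^\theta$. The law of the sum is unchanged, and the conditional density of either coordinate given $\tau$ is at most $1/\min(\theta,|J_\tau|)$.

**Lemma 3.** *For the measures of Lemma 2, $\Phi(\pi^\theta)\to\Phi(\pi)$ in $L^2$ as $\theta\to0$. The norms $\|\Phi(\pi^\theta)\|$, $0<\theta<\frac12$, are bounded by an absolute constant.*

**Proof.** The coordinate $y$ moves by at most $\theta$, so only the density of $x'$ needs attention. The event $|J_\tau|<\theta$ contributes a density of $L^2$ norm at most $2\int_0^\theta\tau^{-1/2}d\tau=4\sqrt\theta$. Its complement contributes a density bounded by 4.

Consider the three events in which $\theta<x<1-\theta$ and, respectively, $y=0$, $y=1$ or $\theta<y<1-\theta$. On them, the $x$-density is convolved with the uniform density on $[-\theta,0]$, $[0,\theta]$ or $[-\theta,\theta]$. As $\theta\to0$, these events increase and their total probability tends to one. Their contributions therefore add up to $\rho+o(1)$ in $L^2$. What remains has bounded density and vanishing mass. □

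### 3.2. The First Iteration

For a probability density $q$ on $J_\tau$, let $\Phi_\tau(q)$ be the value of $\Phi$ at the law of $(\tau-y,y)$, $y\sim q$. We show that, on a null set of times, the first iteration can approximate any prescribed averages of this kind.

We use a consequence of Fubini's theorem: for a finite measure $\lambda$ and a compact Lebesgue-null set $\Omega$,
$$\lambda(\Omega+v)=0\quad\text{for almost every }v\in\mathbb R.\tag{7}$$

**Lemma 4.** *Let $\Omega\subset(0,2)$ be a compact null set and $\lambda$ a finite Borel measure on $\Omega$. Let $q_\tau$, $\tau\in\Omega$, be a measurable family of probability densities on $J_\tau$, bounded by a constant $B$. Then profiles $\mu,\nu$ can be chosen to make*
$$\int\|p_\tau-\Phi_\tau(q_\tau)\|^2\,d\lambda(\tau)$$
*arbitrarily small.*

**Proof.** *Step 1: discretization.* Let $h=1/n$ and $\Omega_0=\Omega\cup(\Omega-1)\cup\{0,1\}$. Let $\Omega_h$ be the closed $h$-neighborhood of $\Omega_0$; its measure tends to zero with $h$. Let $\mu^h$ be the uniform density on $[0,1]\setminus\Omega_h$, and $\nu^h$ the uniform density on $[0,h]\cup[1-h,1]$.

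By (7), there are points $y_j\in(jh-h^2,jh)$, $1\le j\le n$, with
$$\lambda(\Omega+y_j-y_l)=0\qquad(j\ne l).\tag{8}$$
Put $v_j(\tau)=\int_{(j-1)h}^{jh}q_\tau$ if $\tau-y_j\in[0,1]\setminus\Omega_h$, and $v_j(\tau)=0$ otherwise. A discarded interval of positive mass lies in $\tau-\Omega_{2h}$. Hence $v(\tau)=\sum_jv_j(\tau)\ge1-B|\Omega_{2h}|$. Define
$$\tilde p_\tau(s)=\sum_j\frac{v_j(\tau)}{v(\tau)}\Big(\nu^h(s-\tau+y_j)+\mu^h(s-y_j)-(\mu^h*\nu^h)(s)\Big).$$

For each $\tau$, the function $\sum_jv_j(\tau)h^{-1}\mathbf 1_{[y_j-h,y_j]}$ is bounded by $2B$. It differs from the histogram of $q_\tau$ by $o(1)$ in $L^1$, so it converges to $q_\tau$ in $L^2$. Also $\mu^h\to\mathbf 1_{[0,1]}$ and $\mu^h*\nu^h\to\frac12$ in $L^2[0,2]$. Thus the three terms of $\tilde p_\tau$ converge to the three terms of $\Phi_\tau(q_\tau)$, with uniformly bounded norms. By dominated convergence, we can fix $h$ so that $v\ge\frac12$ and $\int\|\tilde p_\tau-\Phi_\tau(q_\tau)\|^2d\lambda$ is as small as desired.

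*Step 2: the row weights.* Let $\delta>0$. By Lusin's theorem and (8), there is a compact $\Omega'\subset\Omega$ with $\lambda(\Omega\setminus\Omega')<\delta$ such that all $v_j$ are continuous on $\Omega'$ and the sets $\Omega'-y_j$ are pairwise disjoint.

By Tietze's theorem, there is a continuous $\tilde\mu:\mathbb R\to[0,1]$ that vanishes on $\Omega_h$ and outside $[0,1]$, and satisfies
$$\tilde\mu(\tau-y_j)=v_j(\tau)\qquad(\tau\in\Omega',\ 1\le j\le n).\tag{9}$$
These requirements agree by the definition of $v_j$. Since the sets $\Omega'-y_j$ are null, we may also require $\tilde\mu=1$ on a compact subset of $[0,1]\setminus\Omega_h$ of almost full measure. Thus we can arrange that $\mu=\tilde\mu/\int\tilde\mu$ satisfies $\|\mu-\mu^h\|<\delta$.

*Step 3: the column weights.* Take a continuous density $\tilde\nu$ supported in $[0,h]\cup[1-h,1]$, with $\|\tilde\nu-\nu^h\|<\delta$. Let $\psi$ be a continuous density consisting of $n$ narrow peaks of mass $1/n$ at the points $y_j$. Put $\nu=(1-\alpha)\tilde\nu+\alpha\psi$, with $0<\alpha<1$.

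For $\tau\in\Omega$, the product $\mu(\tau-y)\tilde\nu(y)$ vanishes identically. The averaging measure in (3) is therefore proportional to $\mu(\tau-y)\psi(y)\,dy$, *however small $\alpha$ is*. By (9), as the peaks shrink it converges weakly to $\sum_jv_j(\tau)\delta_{y_j}/v(\tau)$, uniformly in $\tau\in\Omega'$.

Choose the peaks narrow enough, and then choose $\alpha$ so small that $\|\nu-\nu^h\|<\delta$. Finally, add a sufficiently small positive constant to $\mu$ and $\nu$ on $[0,1]$ and renormalize. The denominators in (3) were bounded away from zero on $\Omega'$, so the resulting profiles satisfy $\|p_\tau-\tilde p_\tau\|\le C_h\delta$ there. On $\Omega\setminus\Omega'$, both kernels have norm at most $C_h$. The constant $C_h$ does not depend on $\delta$, which is arbitrary. □

### 3.3. The Second Iteration

**Theorem 1.** *For every $\varepsilon>0$ there are profiles $\mu_1,\nu_1,\mu_2,\nu_2$ with*
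$$\int_0^2\|\bar p_t-\ell_t\|^2\,dt<\varepsilon .$$

**Proof.** *Step 1: light rows and columns.* We use the classical splitting of the uniform distribution by binary digits (see [12]). For independent fair bits $e,e',e_1,e_2,\dots$, let $\chi$ and $\chi'$ be the laws of
$$\sum_{k\text{ odd}}2^{-k}e_k+\tfrac13e\qquad\text{and}\qquad\sum_{k\text{ even}}2^{-k}e_k+\tfrac23e'.$$
Both are supported on compact null subsets of $[0,1]$. The sum of the two variables is uniform on $[0,1]$ given $e=e'=0$, and uniform on $[1,2]$ given $e=e'=1$. Hence $\chi*\chi'$ has density at least $\frac14$ on $[0,2]$.

*Step 2: heavy rows and columns.* By Lemmas 2 and 3 and dominated convergence, fix $\theta$ with
$$\iint\|\Phi(\pi_x^\theta)+\Phi(\pi_y^\theta)-\Phi(\pi_*^\theta)-\ell_{x+y}\|^2\,d\chi(x)\,d\chi'(y)<\varepsilon/4.\tag{10}$$
Let $q^a_\tau$ and $q^*_\tau$ be the conditional densities of the second coordinate, given the sum $\tau$, under $\pi_a^\theta$ and $\pi_*^\theta$. Choose jointly measurable versions bounded by $1/\min(\theta,|J_\tau|)$.

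Let $a_1,\dots,a_m,b_1,\dots,b_m$ be independent and uniform on $(0,1)$. Consider the averages
$$\frac1m\sum_j\Phi_{x+b_j}(q^x_{x+b_j}),\qquad \frac1m\sum_i\Phi_{a_i+y}(q^y_{a_i+y}),\qquad \frac1{m^2}\sum_{i,j}\Phi_{a_i+b_j}(q^*_{a_i+b_j}).\tag{11}$$
By properties 1 and 2 of Lemma 2, their expectations are $\Phi(\pi_x^\theta)$, $\Phi(\pi_y^\theta)$ and $\Phi(\pi_*^\theta)$.

A summand of the first average has norm at most $2+\min(\theta,b_j,1-b_j)^{-1/2}$, which is integrable. The law of large numbers in the Hilbert space $L^2(\chi;L^2[0,2])$ therefore applies. The same holds for the second average, with $\chi'$. The summands of the third are square integrable, so its variance is $O(1/m)$. For large $m$, with positive probability, (10) remains true when the three expectations are replaced by (11).

Now consider the translates of $\chi$ by the $b_j$, the translates of $\chi'$ by the $a_i$, and the point masses at $a_i+b_j$. The relative shift of any two of these measures has an absolutely continuous law. By (7), almost surely each of them gives zero mass to the support of every other. Fix $m$ and points $a_i,b_j$ having both this property and the preceding one.

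*Step 3: the first pair of profiles.* Let $\lambda$ be the sum of these finitely many measures, and $\Omega\subset(0,2)$ the union of their supports. Then $\lambda$-almost every $\tau$ belongs to exactly one support. According to which one it is, put $q_\tau=q_\tau^{\tau-b_j}$, $q_\tau=q_\tau^{\tau-a_i}$ or $q_\tau=q^*_\tau$. For the remaining $\tau\in\Omega$, take the uniform density on $J_\tau$. The family is bounded because $\Omega$ is a compact subset of $(0,2)$.

Lemma 4 gives profiles $\mu_1,\nu_1$ whose kernel approximates every summand in (11) arbitrarily well in mean square. We can thus ensure that
$$G(x,y)=\frac1m\sum_jp^{(1)}_{x+b_j}+\frac1m\sum_ip^{(1)}_{a_i+y}-\frac1{m^2}\sum_{i,j}p^{(1)}_{a_i+b_j}-\ell_{x+y}$$
satisfies
$$\iint\|G\|^2\,d\chi\,d\chi'<\varepsilon/4.\tag{12}$$
These profiles are now fixed.

*Step 4: the second pair of profiles.* For small $\gamma>0$, take the mixtures
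$$\frac{1-\gamma}m\sum_i\delta_{a_i}+\gamma\chi,\qquad \frac{1-\gamma}m\sum_j\delta_{b_j}+\gamma\chi'.$$
Smooth each by replacing $z$ with $(1-\gamma)z+\gamma V$, where $V$ is independent and has a fixed continuous density on $\mathbb R$ supported in $[0,1]$. Call the resulting densities $\mu_2,\nu_2$.

By (4), $\bar p_t-\ell_t=\mathbb E[G_\gamma(x,y)\mid x+y=t]$, where $G_\gamma$ is $G$ with the averages over $a_i$ and $b_j$ replaced by integrals against $\mu_2$ and $\nu_2$. Since $\tau\mapsto p^{(1)}_\tau$ is uniformly continuous, $G_\gamma\to G$ uniformly as $\gamma\to0$.

Let $O_\gamma$ be the set of $t\in[0,2]$ at distance more than $2\gamma$ from $\Omega\cup\{0,2\}$. A sum involving a smoothed $a_i$ or $b_j$ cannot fall in $O_\gamma$. For $t\in O_\gamma$, the conditional law of $(x,y)$ is therefore that of the pair $(\tilde x,\tilde y)$ obtained by smoothing $\chi\otimes\chi'$. The density of $\tilde x+\tilde y$ is at least $\frac14$ on $O_\gamma$. By Jensen's inequality and (12),
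$$\int_{O_\gamma}\|\bar p_t-\ell_t\|^2dt\le4\,\mathbb E\|G_\gamma(\tilde x,\tilde y)\|^2\xrightarrow[\gamma\to0]{}4\iint\|G\|^2\,d\chi\,d\chi'<\varepsilon .$$

The complement of $O_\gamma$ has measure tending to zero, and $\|\bar p_t\|\le3\max_\tau\|p^{(1)}_\tau\|$ for any second pair of profiles. Fix a sufficiently small $\gamma$. Then add a small positive constant to $\mu_2,\nu_2$ on $[0,1]$ and renormalize. By dominated convergence on $O_\gamma$, these profiles satisfy the theorem. □

## 4. Efficiency of Mixed Cadzow Iterations

**Theorem 2.** *Let $\mathsf X_2$ be the result of the two nonlinear iterations (1), with $L=\lceil N/2\rceil$.*

1. *For every $\varepsilon>0$ there are four profiles, depending only on $\varepsilon$, such that under (A) and (B)*
$$\limsup_{N\to\infty}\|\mathbf P_2\mathbf P_1-\Pi\|_F^2\le\varepsilon r,\qquad \limsup_{N\to\infty}\mathbb E\|\mathsf X_2-\mathsf S-\Pi\xi\|^2\le\varepsilon r\kappa^2 .$$
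2. *There are positive diagonal weights, depending only on $N$, for which both quantities tend to zero for every signal (A) with fixed $c_k,\omega_k$ and every noise (B).*
3. *Take the weights and signals of item 2. Let the noise be stationary Gaussian with zero mean and covariances $\Sigma_{nm}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i\omega(n-m)}\varphi(\omega)\,d\omega$, where $\varphi$ is positive and continuous on the circle. Then*
$$\lim_{N\to\infty}\mathbb E\|\mathsf X_2-\mathsf S\|^2=\lim_{N\to\infty}\mathrm{CRB}=2\sum_{k=1}^r\varphi(\omega_k).$$

**Proof.** Assumption (B) implies $\mathbb E\|\mathbf M\xi\|^2\le\kappa^2\|\mathbf M\|_F^2$ for every matrix $\mathbf M$. Item 1 follows from Theorem 1 and Propositions 1 and 2.

For item 2, consider the class of signals and noises with $r\le m$, $\kappa\le m$, $1/m\le|c_k|\le m$ and frequencies at least $1/m$ apart. Take the profiles for $\varepsilon=m^{-4}$. Item 1 holds for every sequence in this class, and hence uniformly over it. Both quantities are therefore at most $2/m$ on the class once $N\ge N_m$. Choose the $N_m$ increasing, and use the $m$-th profiles for $N_m\le N<N_{m+1}$.

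For item 3, assumption (B) holds with $\kappa^2=\max\varphi$. It remains to compare $\mathbb E\|\Pi\xi\|^2=\operatorname{tr}(\Pi\Sigma)$ with the CRB. This is the classical argument for the efficiency of least squares [13]. Let $v=N^{-1/2}(t_n^je^{\mathrm i\omega_kn})_n$, with $j\in\{0,1\}$. The squared modulus of its Fourier transform concentrates at $\omega_k$, so Parseval's identity gives $\|\Sigma v-\varphi(\omega_k)v\|\to0$. Since $\Sigma^{-1}$ is bounded, also $\|\Sigma^{-1}v-v/\varphi(\omega_k)\|\to0$. By (5), the Gram matrix of these $2r$ vectors has a nondegenerate block-diagonal limit. Both traces therefore tend to $2\sum_k\varphi(\omega_k)$. □

## 5. Lower Bounds for Linearized Iterations

Any product $\mathbf M$ of linearized iterations satisfies $\mathbf M\Pi=\Pi$. For white noise, it follows that
$$\mathbb E\|\mathbf M\xi\|^2=\sigma^2\big(2r+\|\mathbf M-\Pi\|_F^2\big).$$
The linearized error can thus approach the CRB only if $\|\mathbf M-\Pi\|\to0$.

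**Theorem 3.** *Fix $T\ge1$ and let $r=1$. Allow arbitrary window lengths and arbitrary positive diagonal weights, depending on $N$.*

1. *If all $T$ iterations use the same weights, then $\liminf_{N\to\infty}\|\mathbf P^T-\Pi\|>0$ for the constant signal.*
2. *Let $s_n=e^{\beta t_n}$. If the weights vary between iterations but do not depend on $\beta$, then $\|\mathbf P_T\cdots\mathbf P_1-\Pi\|\to0$ cannot hold for all $\beta$ in an interval of positive length.*

**Proof.** *Item 1.* Suppose that $\|\mathbf P^T-\Pi\|\to0$ along a subsequence. By symmetry, assume $K\le L$. In the notation of (2), put $w_n=\Pr(I+J=n)$. The matrix $\mathbf P$ is self-adjoint and nonnegative for $\langle f,g\rangle_w=\sum w_nf_ng_n$, and it fixes constants. Hence $\mathbf P^\top w=w$, and so $\|w-\Pi w\|=o(\|w\|)$. The entries of $\Pi$ are $O(1/N)$ and $w$ is a probability vector, which gives $\|w\|=O(N^{-1/2})$.

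Let $f$ be continuous on $[0,2]$ and orthogonal to $1$ and $t$. Identify it with the series $(f(t_n))$. Then $\|\mathbf P^Tf\|=o(\sqrt N)$, so $\langle\mathbf P^Tf,f\rangle_w\to0$. Hölder's inequality for the spectral measure gives $\langle\mathbf Pf,f\rangle_w\to0$. The last quantity is the squared norm of the projection of $f_{I+J}$ on the sums of a function of $I$ and a function of $J$. Consequently,
$$\mathbb E\Big[\big(\mathbb E[f(t_I+t_J)\mid I]\big)^2\Big]\to0 .$$

Let $\mu,\nu$ be weak limits of the laws of $t_I,t_J$ along a further subsequence, and fix $x\in\operatorname{supp}\mu$. Then $\int f(x+y)\,d\nu(y)=0$ for every such $f$. The translate of $\nu$ by $x$ must therefore have an affine density on $[0,2]$. This is impossible, because it is a probability measure supported in an interval of length one.

*Item 2.* Conjugate all matrices by $\operatorname{diag}(e^{\beta t_n})$, whose condition number is bounded in $N$. Each iteration takes the form (2), with probability vectors proportional to $\mu_ie^{2\beta t_i}$ and $\nu_je^{2\beta t_j}$. The conditional law of $(I,J)$ given $I+J$ does not depend on $\beta$.

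In the strip $|\operatorname{Im}\beta|<\frac14$, the arguments of $e^{2\beta t_i}$ lie in $(-1,1)$. The normalized vectors are therefore holomorphic in $\beta$ and have $\ell^1$ norm at most $1/\cos1<2$. Each conjugated iteration has $\ell^\infty$ operator norm at most $2+2+4=8$ in the strip.

Fix a continuous $f$ with $|f|\le1$. Apply the $T$ conjugated iterations to it, and let $H_N(\beta)$ be the mean of the resulting entries. Then $H_N$ is holomorphic in the strip, and $|H_N|\le8^T$.

If the convergence held on an interval, then $H_N(\beta)\to H(\beta)$ there. Here $H(\beta)$ is the value at $t=1$ of the affine least-squares fit to $f$ on $[0,2]$ with the weight $e^{2\beta t}$. The function $H$ is real-analytic on $\mathbb R$. By Montel's theorem and the identity theorem, $|H(\beta)|\le8^T$ for all real $\beta$ and all such $f$.

Take $f(t)=e^{\beta t}$ and let $\beta\to-\infty$. In the variable $v=|\beta|t$, the coefficients of the fit converge to those for $e^{-v}$ on $[0,\infty)$ with the weight $e^{-2v}$. The limiting slope is strictly negative. The value of the fit at $v=|\beta|$ thus tends to $-\infty$, a contradiction. □

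## 6. Discussion

The weights of Theorem 2 do not use the rank, the frequencies or the noise covariance. The cost of (1) is essentially that of two truncated SVDs of diagonally scaled Hankel matrices. For fixed $\varepsilon$, the condition numbers of the weights stay bounded as $N\to\infty$.

The result is asymptotic. The profiles are highly irregular, and the proof gives no useful bound on their conditioning or on the required length $N$. We therefore claim no improvement for series as short as those in the experiments of [1]. Proposition 1 does provide an explicit, signal-independent criterion, $\int\|\bar p_t-\ell_t\|^2dt$, for choosing both pairs of weights numerically. By Theorem 1, its infimum is zero.

As usual after finitely many Cadzow iterations, $\mathsf X_2$ need not have rank exactly $r$. Theorem 3 covers only linearized iterations with diagonal weights. We do not know whether it holds for nondiagonal signal-independent weights when efficiency is required at all frequencies.

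## 7. Conclusions

For fixed sums of undamped sinusoids in stationary Gaussian noise with positive continuous spectral density, the mixed algorithm of [1] can asymptotically attain the Cramér–Rao bound with $T_1=T_2=1$. Among linearized iterations with diagonal weights, two is the smallest number with this property, and the change of weights is necessary: no fixed number of unmixed iterations has it.

## References

1. Zvonarev, N.; Golyandina, N. Mixed alternating projections with application to Hankel low-rank approximation. *Algorithms* **2022**, 15, 460.
2. Cadzow, J.A. Signal enhancement: A composite property mapping algorithm. *IEEE Trans. Acoust. Speech Signal Process.* **1988**, 36, 49–62.
3. Zvonarev, N.; Golyandina, N. Fast and stable modification of the Gauss–Newton method for low-rank signal estimation. *Numer. Linear Algebra Appl.* **2022**, 29, e2428.
4. Gillard, J.W.; Zhigljavsky, A.A. Weighted norms in subspace-based methods for time series analysis. *Numer. Linear Algebra Appl.* **2016**, 23, 947–967.
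5. Zvonarev, N.; Golyandina, N. Iterative algorithms for weighted and unweighted finite-rank time-series approximations. *Stat. Interface* **2017**, 10, 5–18; arXiv:1507.02751.
6. Zhigljavsky, A.; Golyandina, N.; Gryaznov, S. Deconvolution of a discrete uniform distribution. *Stat. Probab. Lett.* **2016**, 118, 37–44.
7. Golyandina, N. On the choice of parameters in Singular Spectrum Analysis and related subspace-based methods. *Stat. Interface* **2010**, 3, 259–279; arXiv:1005.4374.
8. Nekrutkin, V. Perturbation expansions of signal subspaces for long signals. *Stat. Interface* **2010**, 3, 297–319; arXiv:1001.1051.
9. Wang, H.; Cai, J.-F.; Wang, T.; Wei, K. Fast Cadzow's algorithm and a gradient variant. arXiv:1906.03572.
10. Wedin, P.-Å. Perturbation bounds in connection with singular value decomposition. *BIT* **1972**, 12, 99–111.
11. Wedin, P.-Å. Perturbation theory for pseudo-inverses. *BIT* **1973**, 13, 217–232.
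12. Lewis, T. The factorization of the rectangular distribution. *J. Appl. Probab.* **1967**, 4, 529–542.
13. Grenander, U. On the estimation of regression coefficients in the case of an autocorrelated disturbance. *Ann. Math. Stat.* **1954**, 25, 252–272.
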